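# Sharp Growth Conditions for Exact Uniform Confidence Bands in Nonparametric Instrumental Variables Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the sieve dimension $J$ may grow if the bootstrap band around the exactly identified sieve instrumental variables estimator is to have asymptotically exact coverage. Existing sieve bands require $\rho_nJ/\sqrt n$ to be bounded, where $\rho_n$ measures ill-posedness. We assume a bounded joint density of regressor and instrument, nondegenerate errors with $2+\delta$ moments, and size and entropy bounds on the basis. Then $\rho_n\sqrt{J\log J/n}\to0$ suffices for exact coverage of the population sieve solution, and of the structural function under undersmoothing. If the singular values decay geometrically and the critical value is bounded, $\rho_n/\sqrt n\to0$ suffices. For polynomial and geometric decay, respectively, these conditions say only that the nominal width of the band tends to zero. Neither can be relaxed: we give a mildly and a severely ill-posed design in which the multiplier bootstrap band is asymptotically exact if and only if its nominal width tends to zero.

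JEL Classification Codes: C13, C14, C26.

Key words: Bootstrap, ill-posed inverse problem, instrumental variables, martingale, uniform confidence band.

## 1. Introduction

We study confidence bands for the function $g$ in the model

$$Y=g(X)+U,\qquad E(U|W)=0. \tag{1.1}$$

The outcome $Y$ is scalar. The regressor $X$, which may be endogenous, and the instrument $W$ take values in $[0,1]^q$. We observe $n$ independent copies of $(Y,X,W)$.

Estimators of $g$ are due to Newey and Powell (2003); Hall and Horowitz (2005); Blundell, Chen, and Kristensen (2007); and Darolles, Fan, Florens, and Renault (2011). Horowitz and Lee (2012), henceforth HL, considered the sieve estimator of Horowitz (2012), which uses $J$ functions of $X$ and $J$ functions of $W$. They established asymptotic normality and bootstrap consistency on almost every finite grid, and they interpolated to get a conservative band. Chen and Pouzo (2015) treated pointwise sieve inference in general conditional moment models. Chen and Christensen (2018) obtained bootstrap bands for sieve two-stage least squares without interpolation. Chen, Christensen, and Kankanala (2025) constructed honest adaptive bands over self-similar classes. Bands for Tikhonov and kernel estimators appear in Babii (2020) and Lob, Singh, and Vijaykumar (2025). Han, Lane, and Sokullu (2026) derived convergence rates under weak instruments.

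The three papers on sieve bands share a restriction. Let $\rho_n$ be the sieve measure of ill-posedness. HL assume $\rho_nJ/\sqrt n\to0$. Chen and Christensen (2018) need this ratio to be bounded. Chen, Christensen, and Kankanala (2025) search only over dimensions for which an estimate of $\rho_nJ\sqrt{\log J/n}$ is bounded. Yet the root integrated variance of the estimator has order $\rho_n\sqrt{J/n}$ when the singular values of the problem decay polynomially, and order $\rho_n/\sqrt n$ when they decay geometrically. There is therefore a range of $J$ in which the band shrinks but these results do not justify it.

This paper closes that gap for the estimator used by HL. Suppose that $(X,W)$ has a bounded density and that the moment and basis conditions of Section 3 hold, with covering numbers polynomial in $J$. We prove the following.

1. The bootstrap band has asymptotically exact coverage if $\rho_n\sqrt{J\log J/n}\to0$. Under geometric decay with a bounded critical value, $\rho_n/\sqrt n\to0$ is enough. The function covered is the population sieve solution, or $g$ if the estimator is undersmoothed.
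2. Both conditions are sharp, including the logarithm. In a mildly ill-posed example, if the integrated variance tends to zero and the nominal half-width tends to $w$, the coverage of the multiplier band tends to $(1-\alpha)^{\exp(-w^2/2)}$. In a severely ill-posed example, exactness fails whenever $\rho_n/\sqrt n\not\to0$.
3. In the mildly ill-posed case, with the usual orders of bias and standard error, undersmoothing is compatible with our growth condition at every smoothness $s>0$. Under the earlier restriction it requires $s>q/2$.

The usual proof linearizes the estimator and bounds the remainder by a product of norms, which costs a factor $\sqrt J$. To reach the boundary in the mildly ill-posed case, we keep the nonlinear terms. We add observations one at a time, as in recursive instrumental variables estimation (Young, 1970), and show that the estimator is a martingale up to a small drift. The conditional covariance of this martingale has two errors. One is of second order in operator norm, and the other is small entry by entry. A central limit theorem for maxima that treats the two errors differently then gives the sharp condition.

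We take $J$ to be deterministic and make no claim of adaptivity. Two-stage least squares with more instruments than regressors is not covered.

Section 2 defines the estimator, and Section 3 gives its Gaussian approximation. Section 4 treats the bootstrap and the band. Section 5 shows that the growth conditions are necessary, and Section 6 concludes. All proofs are collected in the appendix.

## 2. The Sieve Estimator

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator norm, the Frobenius norm and the sum of the singular values.

Let $\psi=(\psi_1,\dots,\psi_J)'$ be orthonormal in $L_2[0,1]^q$, and let $\phi=(\phi_1,\dots,\phi_J)'$ be functions of the instrument. HL take $\phi=\psi$. Put

$$A_n:=E[\phi(W)\psi(X)'],\qquad \hat A_n:=n^{-1}\sum_{i=1}^n\phi(W_i)\psi(X_i)'.$$

The estimator and the population sieve solution are

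$$\hat g_n(x):=\psi(x)'\hat A_n^{-1}n^{-1}\sum_{i=1}^n\phi(W_i)Y_i,\qquad g_J(x):=\psi(x)'A_n^{-1}E[\phi(W)Y]. \tag{2.1}$$

The first formula is (2.5) of HL; we follow the numbering of their working paper. Let $\rho_n:=\|A_n^{-1}\|$. Under HL's assumptions this is equivalent to their measure of ill-posedness, by their Lemma A.1.

Define $\varepsilon:=Y-g_J(X)$ and $\Omega:=E[\varepsilon^2\phi(W)\phi(W)']$. The sieve variance and its integral are

$$\sigma_n^2(x):=n^{-1}\psi(x)'A_n^{-1}\Omega(A_n^{-1})'\psi(x),\qquad \kappa_n^2:=\int_{[0,1]^q}\sigma_n^2(x)\,dx.$$

The band is formed over a nonempty set $\mathcal T\subset[0,1]^q$. The distribution of the data, the bases and $\mathcal T$ may all depend on $n$. Our limits are therefore uniform over any class on which the assumptions hold uniformly.

## 3. Gaussian Approximation

This section approximates the distribution of the largest standardized error over $\mathcal T$. Throughout, $K$ denotes a fixed finite constant. Let $\zeta_n:=\max\{\sup|\psi|,\sup|\phi|\}$.

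**Assumption 3.1.** *(1) $A_n$ is nonsingular, and $\psi(x)\ne0$ for $x\in\mathcal T$. (2) The eigenvalues of $E[\phi(W)\phi(W)']$ lie in $[1/K,K]$. (3) $E(\varepsilon^2|W)\ge1/K$ and $E(|\varepsilon|^{2+\delta}|W)\le K$ for some $\delta\in(0,2]$. (4) $J\to\infty$, and $\zeta_n^2\le Kn^\gamma$ for some $\gamma<\delta/(2+\delta)$.*

Part (3) follows from bounds of the same form on $U$ if $\sup|g-g_J|\to0$. Trigonometric, spline and wavelet bases have $\zeta_n^2=O(J)$, and for them part (4) is HL's Assumption 3.6(3) with a strict inequality in the exponent. The lower bounds in (2) and (3) are not in HL. They replace HL's Assumption 3.5 on the order of $\sigma_n(x)$.

Let $Z\sim\mathbf N(0,I_J)$, and define

$$u_x:=\frac{\Omega^{1/2}(A_n^{-1})'\psi(x)}{\sqrt n\,\sigma_n(x)},\qquad F_n(t):=P\Big(\sup_{x\in\mathcal T}|u_x'Z|\le t\Big),\qquad z_n:=E\sup_{x\in\mathcal T}|u_x'Z|.$$

Each $u_x$ is a unit vector. Take a smallest subset of $\{\pm u_x:x\in\mathcal T\}$ that comes within $J^{-2}$ of every element, and let $\ell_n$ be the logarithm of twice its size. Then $\sqrt{2/\pi}\le z_n=O(\sqrt{\ell_n})$.

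**Assumption 3.2.** $\ell_n=O(\log n)$.

If $\psi$ has a Lipschitz constant polynomial in $J$ and $|\psi|$ is bounded away from zero, then $\ell_n=O(\log(J+\rho_n))$. If $q=1$ and $\psi$ is the usual polynomial or trigonometric basis, then $\ell_n=O(\log J)$ whatever $\rho_n$ is. Indeed, the length of the curve $x\mapsto u_x$ is $\pi$ times the expected number of zeros of $u_x'Z$ (Edelman and Kostlan, 1995), so it is at most $\pi J$.

Finally, define

$$\Gamma_n:=\max\Big\{1,\ \sup_{\|M\|_F=1}E\big[(\psi(X)'M\phi(W))^2\big]\Big\}.$$

If $\phi$ is orthonormal and the density $f_{XW}$ is bounded, as in HL, then $\Gamma_n\le\sup f_{XW}$. In all cases $\Gamma_n=O(\zeta_n^2)$.

**Assumption 3.3.** *One of the following holds.*

*(M) $z_n\rho_n(\Gamma_nJ/n)^{1/2}\to0$ and $\ell_n^4=O(J)$.*

*(S) $z_n^3\|A_n^{-1}\|_*(\Gamma_n/n)^{1/2}\to0$.*

The labels refer to the mildly and severely ill-posed cases, but either condition may be used with any spectrum.

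*Remark 1.* Suppose $\ell_n=O(\log J)$. If $\Gamma_n$ is bounded, (M) holds when $\rho_n\sqrt{J\log J/n}\to0$. If only $\zeta_n^2=O(J)$ is known, (M) holds when $\rho_nJ\sqrt{\log J/n}\to0$. The gain over earlier conditions thus comes from exploiting the bound on $\Gamma_n$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. Then $\hat A_n$ is nonsingular with probability tending to one, and*

$$\sup_t\Big|P\Big(\sup_{x\in\mathcal T}\frac{|\hat g_n(x)-g_J(x)|}{\sigma_n(x)}\le t\Big)-F_n(t)\Big|\to0 .$$

The same proof gives joint normality at finitely many points. Unlike HL's Theorem 3.1, it has no exceptional set.

**Corollary 3.1.** *Let Assumption 3.1 hold with $\mathcal T=\{x_1,\dots,x_L\}$ and $L$ fixed. Suppose that the matrix $\mathcal V_n:=(u_{x_j}'u_{x_k})_{j,k}$ is nonsingular and that $\Gamma_n\min\{J\rho_n^2,\|A_n^{-1}\|_*^2\}/n\to0$. Then*

$$\mathcal V_n^{-1/2}\Big(\frac{\hat g_n(x_l)-g_J(x_l)}{\sigma_n(x_l)}\Big)_{l\le L}\to_d\mathbf N(0,I_L).$$

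### 3.1. Estimating the variance

Let $\hat\xi_i:=\phi(W_i)[Y_i-\hat g_n(X_i)]$. These vectors sum to zero by (2.1). Put $\hat\Omega:=n^{-1}\sum_i\hat\xi_i\hat\xi_i'$ and

$$\hat\sigma_n^2(x):=n^{-1}\psi(x)'\hat A_n^{-1}\hat\Omega(\hat A_n^{-1})'\psi(x).$$

This is HL's variance estimator. For a band we need its accuracy relative to $z_n$.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold. Then $\sup_{x\in\mathcal T}|\hat\sigma_n^2(x)/\sigma_n^2(x)-1|=o_p(z_n^{-2})$.*

## 4. Uniform Confidence Band

### 4.1. Bootstrap critical values

We consider two ways of generating $\xi_1^*,\dots,\xi_n^*$. The *resampling bootstrap* draws them with replacement from $\hat\xi_1,\dots,\hat\xi_n$, which gives HL's statistic (5.4). The *multiplier bootstrap*, as in Chen and Christensen (2018), multiplies the $\hat\xi_i$ by independent $\mathbf N(0,1)$ variables. In either case let

$$T_n^*:=\sup_{x\in\mathcal T}\frac{|\psi(x)'\hat A_n^{-1}n^{-1}\sum_i\xi_i^*|}{\hat\sigma_n(x)}.$$

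Let $P^*$ denote probability given the data. For fixed $\alpha\in(0,1)$, let $\hat c_\alpha$ be the $1-\alpha$ quantile of $T_n^*$ under $P^*$. The band is

$$\mathcal C_n(x):=[\hat g_n(x)-\hat c_\alpha\hat\sigma_n(x),\ \hat g_n(x)+\hat c_\alpha\hat\sigma_n(x)]. \tag{4.1}$$

We set $\mathcal C_n(x)=\mathbb R$ if $\hat A_n$ or $\hat\Omega$ is singular. We write $h\in\mathcal C_n$ when $h(x)\in\mathcal C_n(x)$ for all $x\in\mathcal T$.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold. For either bootstrap,*

$$\sup_t|P^*(T_n^*\le t)-F_n(t)|\to_p0\qquad\text{and}\qquad P(g_J\in\mathcal C_n)\to1-\alpha.$$

*Moreover, $P(g\in\mathcal C_n)\to1-\alpha$ under the undersmoothing condition*

$$z_n\sup_{x\in\mathcal T}|g(x)-g_J(x)|/\sigma_n(x)\to0. \tag{4.2}$$

### 4.2. Width of the band and choice of $J$

By Gaussian concentration, the $1-\alpha$ quantile of $F_n$ has the order of $z_n$. Hence

$$w_n:=z_n\kappa_n\asymp z_n\|A_n^{-1}\|_F/\sqrt n$$

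is the order of the root mean square half-width of the population version of (4.1). We call $w_n$ the *nominal half-width*.

Let $b_1\ge\dots\ge b_J$ be the singular values of $A_n^{-1}$. Call the spectrum *flat* if $Jb_1^2\le K\sum_jb_j^2$, and *geometric* if $\sum_{i\ge j}b_i\le Kb_j$ for every $j$. The spectrum is flat when the $j$th singular value of $A_n$ has order $j^{-r}$. It is geometric when that order is $\exp(-cj^\beta)$ with $\beta\ge1$. In the two cases below, $w_n\to0$ implies (M) and (S), respectively.

**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold with $\Gamma_n=O(1)$. Suppose either that the spectrum is flat and $\ell_n^4=O(J)$, or that it is geometric and $z_n=O(1)$. If $w_n\to0$, the conclusions of Theorem 4.1 hold.*

The next corollary follows by substitution in (M) and (4.2).

**Corollary 4.2.** *Let Assumption 3.1 hold with $\Gamma_n=O(1)$, $\ell_n=O(\log J)$ and $\rho_n\asymp J^r$. Suppose that, on $\mathcal T$, $\sigma_n(x)\ge\rho_n\sqrt{J/n}/K$ and $|g(x)-g_J(x)|\le KJ^{-s/q}$ for some $s>0$. If $J\asymp n^\eta$ with*

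$$\frac1{2r+2s/q+1}<\eta<\frac1{2r+1}, \tag{4.3}$$

*then $P(g\in\mathcal C_n)\to1-\alpha$.*

*Remark 2.* The interval (4.3) is nonempty for every $s>0$. The restriction $\rho_nJ/\sqrt n\to0$ lowers its upper end to $1/(2r+2)$, and the interval is then empty unless $s>q/2$. If $\delta=2$, $\zeta_n^2=O(J)$ and $r\ge1/2$, Assumption 3.1(4) holds throughout (4.3). The bias bound is an assumption. It is the bound that Chen and Christensen (2018) obtain for Hölder functions from a sup-norm stability condition.

## 5. Necessity of the Growth Conditions

This section shows that $w_n\to0$ cannot be dropped from Corollary 4.1, even with normal errors and no bias. We use the multiplier bootstrap throughout.

**Assumption 5.1.** *(1) $g=0$, and $U\sim\mathbf N(0,1)$ is independent of $(X,W)$. (2) $W$ is uniformly distributed and $|f_{XW}-1|\le1/5$. (3) $\phi=\psi$, Assumption 3.1(1) holds, and $\zeta_n^2\le KJ$. (4) $J\to\infty$, and $J\le n^\gamma$ for some $\gamma<1/3$.*

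These conditions imply Assumption 3.1, $g_J=g$ and $\Gamma_n\le6/5$.

**Theorem 5.1.** *Let Assumption 5.1 hold, and let the spectrum be flat or geometric. If $\liminf\kappa_n>0$, then $\liminf P(g\in\mathcal C_n)>1-\alpha$.*

Here are two designs with $q=1$ that satisfy parts (2) and (3) of the assumption.

*Example S.* Let

$$f_{XW}(x,w)=1+\tfrac13\sum_{j\ge1}e^{-j}\cos2\pi j(x-w).$$

Use the trigonometric basis with $J$ odd, and let $\mathcal T=[0,1]$. Then $A_n$ is diagonal, with the entry 1 followed by the entries $e^{-j}/6$, each twice. The spectrum is geometric, $\sigma_n(x)=\kappa_n\asymp\rho_n/\sqrt n$, and $z_n\le\sqrt2\|A_n^{-1}\|_*/\|A_n^{-1}\|_F=O(1)$.

*Example M.* Let $h_{lk}$, $l\ge0$, $0\le k<2^l$, be the Haar wavelets. For $r>1$, put $\mu_l=(1-2^{1-r})2^{-rl}/5$ and

$$f_{XW}(x,w)=1+\sum_{l,k}\mu_lh_{lk}(x)h_{lk}(w).$$

Let $J$ be a power of 2, let $\psi$ consist of the constant and the $h_{lk}$ with $2^l<J$, and let $\mathcal T=[0,1)$. The spectrum is flat, $\ell_n=O(\log J)$, $\rho_n\asymp J^r$, and

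$$\sigma_n^2(x)=\kappa_n^2=n^{-1}\Big(1+\sum_{2^l<J}2^l\mu_l^{-2}\Big)\asymp J^{2r+1}/n.$$

In Example M, exactness fails already while the integrated variance still tends to zero.

**Theorem 5.2.** *Let Assumption 5.1 hold in Example M. Then $z_n^2/(2\log J)\to1$. If $\kappa_n\to0$ and $w_n\to w\in[0,\infty]$, then*

$$P(g\in\mathcal C_n)\to(1-\alpha)^{\exp(-w^2/2)}.$$

**Corollary 5.1.** *Let Assumption 5.1 hold. Consider Example M, Example S, or any design with a flat or geometric spectrum and a fixed finite $\mathcal T$. Then $P(g\in\mathcal C_n)\to1-\alpha$ if and only if $w_n\to0$.*

In these designs the band errs by covering too often. The results concern exactness and do not exclude conservative inference beyond the boundary.

## 6. Conclusions

Under a bounded joint density and our moment and basis conditions, the exactly identified sieve estimator supports exact bootstrap bands over a wider range of dimensions than was known. For flat spectra, and for geometric spectra with bounded critical values, the range contains every dimension at which the nominal width vanishes. The examples show that it cannot be enlarged. The corresponding boundary for overidentified estimators is not determined here.

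## Appendix A. Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. For matrices, $O(\cdot)$ refers to the operator norm. We drop the subscript from $\zeta_n,\Gamma_n,z_n,\ell_n$. Under Assumption 3.2, any power of $z$ or $\ell$ times $n^{-c}$ tends to zero.

**Normalization.** The eigenvalues of $\Omega$ lie in $[c,C]$. Put

$$a_i:=\Omega^{-1/2}\phi(W_i),\qquad p_i:=\Gamma^{-1/2}\psi(X_i),\qquad B:=(\Gamma/n)^{1/2}A_n^{-1}\Omega^{1/2}.$$

Then $|a_i|,|p_i|\le C\zeta$ and $J\le\zeta^2$. For every matrix $M$,

$$E[ap']B=n^{-1/2}I,\qquad E(p'Ma)^2\le C\|M\|_F^2. \tag{A.1}$$

Define

$$G_k:=n^{-1/2}\sum_{i\le k}(a_ip_i'-E[ap']),\qquad D_k:=G_kB,\qquad \hat S:=n^{-1/2}\sum_{i\le n}a_i\varepsilon_i.$$

The matrix $\hat A_n$ is nonsingular exactly when $R:=(I+D_n)^{-1}$ exists. In that case put $\hat V:=R\hat S$, so that $\hat g_n-g_J=\Gamma^{-1/2}\psi'B\hat V$. With $\hat\Sigma:=n^{-1}\sum_ia_ia_i'(\varepsilon_i-p_i'B\hat V)^2$, we have

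$$\frac{\hat g_n(x)-g_J(x)}{\sigma_n(x)}=u_x'\hat V,\qquad \frac{\hat\sigma_n^2(x)}{\sigma_n^2(x)}=u_x'R\hat\Sigma R'u_x,\qquad T_n^*=\sup_x\frac{\sigma_n(x)}{\hat\sigma_n(x)}|u_x'RS^*|. \tag{A.2}$$

Here $S^*:=n^{-1/2}\Omega^{-1/2}\sum_i\xi_i^*$. Under $P^*$, it is distributed as a sum of $n$ independent centered vectors, each with covariance $\hat\Sigma/n$. For the multiplier bootstrap these can be taken to be normal.

**Truncation.** Let $\tau$ be a power of $n$ with exponent strictly between $1/(2+\delta)$ and $(1-\gamma)/2$. Since $\gamma<1/2$,

$$\zeta(\tau+\zeta)/\sqrt n\le n^{-c}. \tag{A.3}$$

Put

$$e_i:=\varepsilon_i1\{|\varepsilon_i|\le\tau\}+E[\varepsilon_i1\{|\varepsilon_i|>\tau\}|W_i],\qquad S_k:=n^{-1/2}\sum_{i\le k}a_ie_i.$$

The second term of $e_i$ is at most $K\tau^{-1-\delta}$ in absolute value. Because $E[a\varepsilon]=0$, we have $E[ae]=0$. Also $|e|\le2\tau$ and $E[aa'e^2]=I+O(n^{-c})$.

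With probability tending to one, $\max_i|\varepsilon_i|\le\tau$. On that event $S_n-\hat S$ equals a sum whose mean squared norm is at most $C(n+J)\tau^{-2-2\delta}$. Hence $|S_n-\hat S|=O_p(n^{-c})$.

Let $y_i:=(a_ie_i,a_ip_i')$, viewed as a vector in $\mathbb R^{J+J^2}$. Let $\Xi:=E[yy']$ and $\hat\Xi:=n^{-1}\sum_iy_iy_i'$. For $h\in\mathbb R^J$, define

$$\Sigma(h):=E[aa'(e-p'h)^2],\qquad Q(h):=E[aa'e\,p'h].$$

**Lemma A.1.** *Let Assumption 3.1 hold.*

*(1) $\|\Xi\|\le C$ and $E\|\hat\Xi-\Xi\|\le C\zeta(\tau+\zeta)\sqrt{\log n/n}$.*

*(2) For every seminorm $\mathsf n$, $E\,\mathsf n(S_n,G_n)^2\le C\,E\,\mathsf n(Z,\mathbb G)^2$, where $Z$ and the $J\times J$ matrix $\mathbb G$ have independent $\mathbf N(0,1)$ entries.*

*(3) $\|Q(h)\|\le C|h|$ and $\Sigma(h)=I-2Q(h)+O(|h|^2+n^{-c})$. When $R$ exists, $\|\hat\Sigma-\Sigma(B\hat V)\|\le(1+|B\hat V|^2)O_p(n^{-c})$.*

*Proof.* (1) Both diagonal blocks of $\Xi$ are bounded, the second by (A.1). For independent and identically distributed vectors in $\mathbb R^d$ with $|y|\le b$, the matrix Bernstein inequality (Tropp, 2015, Section 1.6) gives

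$$E\|\hat\Xi-\Xi\|\le C\big\{(b^2\|\Xi\|\log(2d)/n)^{1/2}+b^2\log(2d)/n\big\}.$$

Take $b=C\zeta(\tau+\zeta)$ and use (A.3).

(2) We have $(S_n,G_n)=n^{-1/2}\sum_i(y_i-Ey)$. By symmetrization with independent standard normal multipliers $\gamma_i$, the left side is at most $2\pi E\,\mathsf n(n^{-1/2}\sum_i\gamma_iy_i)^2$. Given the data, this sum is normal with covariance $\hat\Xi\preceq\|\hat\Xi\|I$. Adding an independent normal vector and applying Jensen's inequality gives the bound $2\pi E\|\hat\Xi\|\,E\,\mathsf n(Z,\mathbb G)^2$.

(3) For a unit vector $u$, (A.1) gives $E[(u'a)^2(p'h)^2]\le C|h|^2$. The first two claims follow by expanding the square and using the Cauchy–Schwarz inequality. The vector $a(e-p'h)$ is the image of $y$ under a linear map with squared norm $1+|h|^2$. So, simultaneously for all $h$,

$$\Big\|n^{-1}\sum_ia_ia_i'(e_i-p_i'h)^2-\Sigma(h)\Big\|\le(1+|h|^2)\|\hat\Xi-\Xi\|. \tag{A.4}$$

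When $\max_i|\varepsilon_i|\le\tau$, replacing $e_i$ by $\varepsilon_i$ moves each vector $a_i(e_i-p_i'h)$ by at most $C\zeta\tau^{-1-\delta}\le n^{-c}$. The last claim follows. □

In Lemmas A.2–A.4, $\mathcal U$ is any deterministic set of unit vectors, and $\mathcal U_0\subset\mathcal U$ is a $J^{-2}$-net. We put

$$N(v):=\sup_{u\in\mathcal U}u'v,\qquad z:=E\sup_{u\in\mathcal U}|u'Z|,\qquad \ell:=\log(2|\mathcal U_0|),$$

and read Assumptions 3.2 and 3.3 with these $z$ and $\ell$. Write $T\simeq N(Z)$ if the Kolmogorov distance between the two laws tends to zero. Theorem 2.1 of Chernozhukov, Chetverikov, and Kato (2014), which applies to centered Gaussian processes of unit variance, gives

$$\sup_tP(|N(Z)-t|\le\epsilon)\le4\epsilon(EN(Z)+1)\le C\epsilon z. \tag{A.5}$$

Thus adding $o_p(1/z)$ to $T$ preserves $T\simeq N(Z)$.

The next lemma uses Lindeberg's method with the smooth maximum of Chernozhukov, Chetverikov, and Kato (2013), as Belloni and Oliveira (2018) did for martingales. Their bound weights the entrywise covariance error by $\ell z^2$ at the scale relevant here. We need the smaller weight $z^2$ on the part of the error that is small in operator norm.

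**Lemma A.2.** *Let $J\to\infty$ and $\ell=O(\log n)$. Let $m_1,\dots,m_n$ be martingale differences in $\mathbb R^J$ that either satisfy $|m_i|\le n^{-c}$ or are independent and normal. Suppose*

$$nE[m_im_i'|\mathcal F_{i-1}]=I+\Delta_i+H_i,\qquad\|\Delta_i\|\le\eta_1,\quad\|H_i\|\le1,\quad\max_{u,v\in\mathcal U_0}|u'H_iv|\le\eta_2,$$

*where $\eta_1,\eta_2$ are deterministic and $\eta_1z^2+\eta_2\ell z^2\to0$. Then $N(\sum_im_i)\simeq N(Z)$, uniformly over arrays obeying these bounds.*

*Proof.* Both $|\sum_im_i|$ and $|Z|$ are $O_p(\sqrt J)$, and $z\le\sqrt J$. Replacing $\mathcal U$ by $\mathcal U_0$ therefore changes both maxima by $O_p(J^{-3/2})=o_p(1/z)$. So let $N$ be the maximum over $\mathcal U_0$.

Fix $\theta>0$, and put $\epsilon=\theta/z$ and $\beta=\ell/\epsilon$. Let $N_\beta(v):=\beta^{-1}\log\sum_{u\in\mathcal U_0}e^{\beta u'v}$, so that $0\le N_\beta-N\le\epsilon$. With probability weights $\pi_u(v)\propto e^{\beta u'v}$,

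$$\nabla N_\beta=\bar u:=\sum_u\pi_uu,\qquad\nabla^2N_\beta=\beta\Big(\sum_u\pi_uuu'-\bar u\bar u'\Big)\succeq0.$$

Let $f=\chi\circ N_\beta$, where $\chi$ falls from 1 to 0 over an interval of length $\epsilon$ and $|\chi^{(k)}|\le C\epsilon^{-k}$ for $k\le3$. Direct differentiation gives

$$|\operatorname{tr}[(\Delta_i+H_i)\nabla^2f]|\le C\eta_1(\epsilon^{-2}+\epsilon^{-1}\operatorname{tr}\nabla^2N_\beta)+C\eta_2\ell\epsilon^{-2}, \tag{A.6}$$

$$|\nabla^3f(v)[m,m,m]|\le C\beta^2\epsilon^{-1}\sum_u\pi_u(v)|u'm|^3. \tag{A.7}$$

Let $Z_i\sim\mathbf N(0,I/n)$ be independent of each other and of the filtration. Put $v_i=\sum_{j<i}m_j+\sum_{j>i}Z_j$. Then

$$Ef\Big(\sum_im_i\Big)-Ef(Z)=\sum_iE[f(v_i+m_i)-f(v_i+Z_i)].$$

Expand each term around $v_i$. The first-order terms have mean zero.

For the second-order terms, $v_i$ contains an independent $\mathbf N(0,t_iI)$ summand, where $t_i=1-i/n$. The gradient $\nabla N_\beta$ lies in the convex hull of $\mathcal U_0$. Gaussian integration by parts therefore gives, for $i<n$,

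$$E\operatorname{tr}\nabla^2N_\beta(v_i)=t_i^{-1/2}E\Big[Z'\nabla N_\beta\Big(\sum_{j<i}m_j+\sqrt{t_i}Z\Big)\Big]\le t_i^{-1/2}z.$$

For $i=n$ the trace is at most $\beta$. Since $n^{-1}\sum_{i<n}t_i^{-1/2}\le2$, (A.6) bounds the total of the second-order terms by

$$C\eta_1\{\epsilon^{-2}+\epsilon^{-1}(z+\beta/n)\}+C\eta_2\ell\epsilon^{-2}\to0.$$

For the remainders, suppose first that $|m_i|\le n^{-c}$. Then $\beta|m_i|\le1$, so $\pi_u(v_i+tm_i)\le e^2\pi_u(v_i)$ for $t\in[0,1]$. Also $E[|u'm_i|^3|\mathcal F_{i-1}]\le Cn^{-1-c}$. A normal increment $m$, including $Z_i$, satisfies $E\max_u|u'm|^3\le C(\ell/n)^{3/2}$. By (A.7), the remainders total at most $C\beta^2\epsilon^{-1}n^{-c}\to0$.

These bounds do not depend on where $\chi$ falls. By (A.5), the Kolmogorov distance is at most $C\theta+o(1)$. Let $\theta\to0$. □

We next show that either part of Assumption 3.3 gives the following properties.

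(I) $R$ exists with probability tending to one, and $N(\hat V)\simeq N(Z)$.

(II) $\sup_{u\in\mathcal U}|u'R\hat\Sigma R'u-1|=o_p(z^{-2})$.

(III) $N(RS^*)\simeq N(Z)$ under $P^*$, in probability.

**Lemma A.3.** *Assumptions 3.1, 3.2 and 3.3(M) imply (I)–(III).*

*Proof.* Put $\lambda=\|B\|$ and $\omega=\lambda\sqrt J$. By (M), $\omega z\to0$.

*Step 1: a good event.* Let $H_k:=-D_k-D_k'-2Q(BS_k)$, which is linear in $(S_k,G_k)$. For a constant $K_1$, let $\mathcal G_k$ be the event that, for all $j\le k$,

$$\|D_j\|\le K_1\omega,\qquad|S_j|\le K_1\sqrt J,\qquad\max_{u,v\in\mathcal U_0}|u'H_jv|\le K_1\lambda\sqrt\ell.$$

We have $E\|\mathbb G\|^2\le CJ$, and each $u'H_nv$ is a linear functional of $(S_n,G_n)$ with norm at most $C\lambda$. Lemma A.1(2) and Doob's inequality give $P(\mathcal G_n)\ge1-C_0/K_1^2$, with $C_0$ independent of $K_1$. Below, $C$ may depend on $K_1$. We let $n\to\infty$ first and then $K_1\to\infty$.

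*Step 2: a covariance expansion.* Work on $\mathcal G_k$. Let $\tilde R=(I+D_k-tI)^{-1}$ with $0\le t\le1/n$. Suppose that $|v-\tilde RS_k|\le n^{-c}$ and $\tilde\Sigma=\Sigma(Bv)+O(n^{-c})$. Then

$$\tilde R=I-D_k+O(\omega^2+n^{-1}),\qquad |Bv|\le C\omega,\qquad |B(v-S_k)|\le C(\omega^2+n^{-c}).$$

By Lemma A.1(3), $\tilde\Sigma=I-2Q(BS_k)+O(\omega^2+n^{-c})$ and $\|Q(BS_k)\|\le C\omega$. Multiplying out,

$$\tilde R\tilde\Sigma\tilde R'=I+H_k+O(\omega^2+n^{-c}),\qquad\|H_k\|\le C\omega. \tag{A.8}$$

This has the form required in Lemma A.2, with $\eta_1=C(\omega^2+n^{-c})$ and $\eta_2=K_1\lambda\sqrt\ell$. Indeed, $\eta_1z^2\to0$ and $\eta_2\ell z^2\le C(\omega z)\ell^2/\sqrt J\to0$.

*Step 3: adding one observation.* Let $V_k:=(I+D_k)^{-1}S_k$, with $V_0=0$. Work on $\mathcal G_{i-1}$, and write $E_{i-1}$ for expectation given the first $i-1$ observations. Put

$$R_i:=(I+D_{i-1}-I/n)^{-1},\qquad v_i:=R_iS_{i-1},\qquad\vartheta_i:=n^{-1/2}p_i'BR_ia_i.$$

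The first two are determined by the past, and $v_i-V_{i-1}=R_iV_{i-1}/n$. By (A.3) and (A.1),

$$|\vartheta_i|\le n^{-c},\qquad E_{i-1}\vartheta_i^2\le C\|BR_i\|_F^2/n\le C\omega^2/n.$$

By (A.1), $I+D_i=R_i^{-1}+n^{-1/2}a_ip_i'B$. The Sherman–Morrison formula gives

$$V_i=v_i+n^{-1/2}R_ia_i\tilde e_i,\qquad\tilde e_i:=\frac{e_i-p_i'Bv_i}{1+\vartheta_i}.$$

Let $\bar\mu_i:=E_{i-1}[a_i\tilde e_i]$. By (A.1) again, $E_{i-1}[a_i(e_i-p_i'Bv_i)]=-n^{-1/2}v_i$. Applying the Cauchy–Schwarz inequality in each unit direction,

$$|\bar\mu_i+n^{-1/2}v_i|\le2\|\Sigma(Bv_i)\|^{1/2}(E_{i-1}\vartheta_i^2)^{1/2}\le C\omega/\sqrt n.$$

Define $m_i:=n^{-1/2}R_i(a_i\tilde e_i-\bar\mu_i)$. Then

$$V_i-V_{i-1}-m_i=R_i\big\{(V_{i-1}-v_i)/n+n^{-1/2}(\bar\mu_i+n^{-1/2}v_i)\big\}.$$

The right side has norm at most $C(\sqrt J/n^2+\omega/n)$. Therefore, on $\mathcal G_n$,

$$\Big|V_n-\sum_im_i\Big|\le C(\omega+n^{-c})=o(1/z). \tag{A.9}$$

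*Step 4: the martingale.* On $\mathcal G_{i-1}$ we have $E_{i-1}m_i=0$, and $|m_i|\le n^{-c}$ by (A.3). Since $|\vartheta_i|\le n^{-c}$ and $|\bar\mu_i|^2\le CJ/n$,

$$nE_{i-1}[m_im_i']=R_i\{\Sigma(Bv_i)+O(n^{-c})\}R_i'.$$

So (A.8) applies with $k=i-1$. Off $\mathcal G_{i-1}$, define $m_i$ as $n^{-1/2}$ times a new independent vector of random signs. It has covariance $I/n$ and norm at most $n^{-c}$. Lemma A.2 gives $N(\sum_im_i)\simeq N(Z)$. On $\mathcal G_n$ we have $|\hat V-V_n|\le2|\hat S-S_n|=O_p(n^{-c})$. With (A.9), this proves (I).

*Step 5: variance and bootstrap.* On $\mathcal G_n$, outside an event of vanishing probability, Lemma A.1(3) allows us to use (A.8) with $\tilde R=R$, $v=\hat V$ and $\tilde\Sigma=\hat\Sigma$. Approximating $u\in\mathcal U$ from the net gives

$$|u'R\hat\Sigma R'u-1|\le\eta_1+\eta_2+CJ^{-2}=o(z^{-2}),$$

which is (II). The summands of $RS^*$ have covariance $R\hat\Sigma R'/n$. They are either normal or, when $\max_i|\varepsilon_i|\le\tau$, bounded by $C\zeta(\tau+\zeta)/\sqrt n$. Lemma A.2, applied under $P^*$, gives (III). □

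**Lemma A.4.** *Assumptions 3.1, 3.2 and 3.3(S) imply (I)–(III).*

*Proof.* Put $\nu=\|B\|_*$, so that $\nu z^3\to0$. The singular value decomposition gives $B=B_1B_2$ with $\|B_1\|_F^2=\|B_2\|_F^2=\nu$. Let

$$\tilde D:=B_2G_nB_1,\qquad \Lambda:=\sup_{u\in\mathcal U}|B_1'G_n'u|.$$

For any fixed vector $b$, $E\sup_u(u'\mathbb Gb)^2\le Cz^2|b|^2$. Summing over the columns of $B_1$ and using Lemma A.1(2) gives $E\Lambda^2\le C\nu z^2$. The same lemma gives $E\|\tilde D\|_F^2\le C\nu^2$. So $\|\tilde D\|\le1/2$ with probability tending to one. On that event $R$ exists, and

$$R=I-G_nB_1(I+\tilde D)^{-1}B_2,\qquad BR=B_1(I+\tilde D)^{-1}B_2.$$

It follows that, for every $v$,

$$|N(Rv)-N(v)|\le2\Lambda|B_2v|,\qquad\sup_u|R'u-u|\le2\Lambda\sqrt\nu=O_p(\nu z). \tag{A.10}$$

Since $E|B_2\hat S|^2=\nu$, we get $N(\hat V)=N(S_n)+O_p(\nu z+n^{-c})$. Lemma A.2 with $H_i=0$ gives $N(S_n)\simeq N(Z)$, and (I) follows.

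Next, $|B\hat V|=O_p(\nu)$, so $\hat\Sigma=I+O_p(\nu+n^{-c})$ by Lemma A.1(3). With (A.10), this gives (II).

Finally, Lemma A.2 applies to $S^*$ under $P^*$ with $H_i=0$, the summands being normal or bounded as in Step 5 above. The conditional mean of $|B_2S^*|^2$ is at most $\nu\|\hat\Sigma\|$. So (A.10) gives (III). □

*Proof of Theorems 3.1 and 3.2.* Take $\mathcal U=\{\pm u_x:x\in\mathcal T\}$. By (A.2), the two theorems are (I) and (II). □

*Proof of Corollary 3.1.* The inner product of the displayed vector with a fixed unit vector equals $u'\hat V$ for a deterministic unit vector $u$. For $\mathcal U=\{u\}$, $z$ and $\ell$ are constants. Every subsequence then has a further subsequence along which (M) or (S) holds. By (I), $u'\hat V\to_d\mathbf N(0,1)$. The Cramér–Wold device completes the proof. □

*Proof of Theorem 4.1.* Let $T_n:=\sup_x|\hat g_n(x)-g_J(x)|/\hat\sigma_n(x)$. By (I), $N(\hat V)=O_p(z)$. By (II), $T_n=N(\hat V)+o_p(1/z)$, so $T_n\simeq N(Z)$. The same argument with (III) gives the claim about $T_n^*$.

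Hence, for each small $\epsilon>0$, $\hat c_\alpha$ lies between the $1-\alpha-\epsilon$ and $1-\alpha+\epsilon$ quantiles of $F_n$ with probability tending to one. By (A.5), $F_n$ is continuous, so $P(T_n\le\hat c_\alpha)\to1-\alpha$. Under (4.2), replacing $g_J$ by $g$ changes $T_n$ by $o_p(1/z)$, and the argument applies again. □

The results of Section 5 need one more lemma. Let $\Phi$ be the standard normal distribution function.

**Lemma A.5.** *Let $N(v)=\sup|u'v|$ over a nonempty set of unit vectors, and suppose $P(N(Z)\le t)=1-\alpha$. If $\|M\|_F\ge m>0$, then*

$$P\big(N(Z)\le t\sqrt{1+|MZ|^2/3}\big)\ge1-\alpha+c(\alpha,m)$$

*for some $c(\alpha,m)>0$.*

*Proof.* We have $t\ge\Phi^{-1}(1-\alpha/2)>0$. Since $N$ is 1-Lipschitz, the Gaussian isoperimetric inequality (Borell, 1975) gives, for $d>0$,

$$P(N(Z)\le t+d)\ge\Phi\big(\Phi^{-1}(P(N(Z)\le t))+d\big). \tag{A.11}$$

This also holds conditionally on a half-space. The reason is that the increasing map carrying $\mathbf N(0,1)$ to its conditional law on a half-line is a contraction, because the normal hazard rate is increasing.

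By (A.11), $P(N(Z)\le t\sqrt{1+m^2/6})\ge1-\alpha+c_1$, where $c_1>0$ depends only on $\alpha$ and $m$. Choose $\theta>0$ with $8\theta^2=c_1/2$. If $\|M\|\le\theta m$, Chebyshev's inequality gives $P(|MZ|^2<m^2/2)\le8\theta^2$, and the claim follows.

Otherwise there is a unit vector $v$ with $|MZ|\ge\theta m|v'Z|$. Choose $\epsilon$ with $P(|v'Z|\le\epsilon)=\min(\alpha,1-\alpha)/2$. By symmetry,

$$(1-\alpha)/2\le P(N(Z)\le t\mid v'Z>\epsilon)\le1-\alpha/2.$$

The conditional form of (A.11) then bounds from below, by a positive constant, the probability that $v'Z>\epsilon$ and $t<N(Z)\le t\sqrt{1+\theta^2m^2\epsilon^2/3}$. This proves the claim. □

*Proof of Theorem 5.1.* *Step 1: comparison with an exact band.* Here $\Omega=I$ and $\varepsilon=U$. Because $U$ is normal, we may take $\tau=\log n$ in Lemma A.1. Then $Q=0$, $Ee^2=1-o(1/n)$, and $e_i=U_i$ for all $i$ with probability tending to one.

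Put $\epsilon_n=J(\log n)^2/\sqrt n$, so that $\epsilon_n\sqrt J\to0$. By the matrix Bernstein inequality, $\|\hat\Xi-\Xi\|=o_p(\epsilon_n)$ and $\Pi:=n^{-1}\sum_ia_ia_i'=I+o_p(\epsilon_n)$.

If $\hat A_n$ is singular, the band covers. Otherwise let $v_-$ and $v_+$ be the infimum and supremum over $w$ of $\int\hat g_n(x)^2f_{XW}(x,w)\,dx$. Both lie between $0.8\int\hat g_n^2$ and $1.2\int\hat g_n^2$. By (A.4), with probability tending to one,

$$d_-\Pi\preceq\hat\Sigma\preceq d_+\Pi,\qquad d_\pm:=(1\pm\epsilon_n)(1+v_\pm).$$

Given the design $(X_i,W_i)_{i\le n}$, we have $\hat S=\Pi^{1/2}Z$ with $Z$ standard normal. Define

$$N^0(Z):=\sup_x\frac{|u_x'R\Pi^{1/2}Z|}{|\Pi^{1/2}R'u_x|},$$

and let $t^0$ be its $1-\alpha$ quantile given the design.

Replacing $\Pi$ by $\hat\Sigma$ multiplies each standard error by a factor in $[\sqrt{d_-},\sqrt{d_+}]$. Enlarging the covariance of a centered normal vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence $\hat c_\alpha/t^0$ lies in $[\sqrt{d_-/d_+},\sqrt{d_+/d_-}]$. Outside an event of vanishing probability, therefore,

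$$\{N^0(Z)\le t^0d_-/\sqrt{d_+}\}\subset\{g\in\mathcal C_n\}\subset\{N^0(Z)\le t^0d_+/\sqrt{d_-}\}. \tag{A.12}$$

Now $\int\hat g_n^2=|MZ|^2$, where $M:=\Gamma^{-1/2}BR\Pi^{1/2}$ depends only on the design. Since $(1+0.8y)^2\ge(1+1.2y)(1+0.4y)$ for $y\ge0$,

$$d_-/\sqrt{d_+}\ge(1-2\epsilon_n)\sqrt{1+0.4|MZ|^2}.$$

The total variation distance between the laws of $Z$ and $Z/(1-2\epsilon_n)$ is $O(\epsilon_n\sqrt J)$. So, up to a total error of $o(1)$, the conditional coverage is at least

$$P\big(N^0(Z)\le t^0\sqrt{1+|MZ|^2/3}\ \big|\ \text{design}\big).$$

This is never below $1-\alpha$. By Lemma A.5, it remains to find an event of probability at least $1/2$, depending only on the design, on which $\|BR\|_F\ge c$ whenever $R$ exists. Note that $\|B\|_F\ge\kappa_n\ge c$.

*Step 2: flat spectrum.* By Lemma A.1(2), $\|G_n\|\le C\sqrt J$ with probability at least $1/2$. Then $\|D_n\|\le C\|B\|_F$. Since $B=BR(I+D_n)$,

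$$\|BR\|_F\ge\|B\|_F/(1+C\|B\|_F)\ge c.$$

*Step 3: geometric spectrum.* After orthogonal changes of coordinates, $B$ is diagonal with positive decreasing entries, the first of which is at least $c$. Fix a small constant $\theta$ below this bound. Write $B=\operatorname{diag}(B_{(1)},B_{(2)})$, where $B_{(1)}$ holds the $k\ge1$ entries that exceed $\theta$. Then $\operatorname{tr}B_{(2)}\le K\theta$.

Partition $G_n$ in the same way. If $\theta$ is small enough, Lemma A.1(2) shows that, with probability at least $1/2$,

$$\|B_{(2)}^{1/2}G_{22}B_{(2)}^{1/2}\|\le\tfrac12,\qquad\|G_{11}\|_F\le Ck,\qquad\|G_{12}B_{(2)}^{1/2}\|_F+\|B_{(2)}^{1/2}G_{21}\|_F\le C\sqrt k.$$

The leading $k\times k$ block of $BR=(B^{-1}+G_n)^{-1}$ is the inverse of

$$\mathsf S:=B_{(1)}^{-1}+G_{11}-G_{12}B_{(2)}^{1/2}\big(I+B_{(2)}^{1/2}G_{22}B_{(2)}^{1/2}\big)^{-1}B_{(2)}^{1/2}G_{21}.$$

The last term is absent if $k=J$. We have $\|\mathsf S\|_F\le Ck$ and $k\le\|\mathsf S\|_F\|\mathsf S^{-1}\|_F$. Hence $\|BR\|_F\ge c$. □

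*Proof of Theorem 5.2.* *Step 1: correlations.* The vector $u_x$ is constant on each of the $J$ dyadic cells. The Gram matrix of its $J$ values has norm $J\rho_n^2/(n\kappa_n^2)\le C$. The finest Haar level contributes a share $\theta_n\to1-2^{-2r-1}$ of the variance. Two cells in the support of the same finest wavelet have correlation $1-2\theta_n$. Any other two have absolute correlation at most $1-\theta_n$.

Since $\kappa_n\to0$, Lemma A.1(2) gives $\|D_n\|\to_p0$, so $\|R\Pi^{1/2}-I\|\to_p0$. With probability tending to one, $N^0(Z)$ is therefore, given the design, the largest absolute value of $J$ standard normal variables whose correlations satisfy

$$\max_{j\ne k}|r_{jk}|\le\bar r<1,\qquad\sum_{j,k}r_{jk}^2\le CJ.$$

The two-sided normal comparison inequality (Leadbetter, Lindgren, and Rootzén, 1983, Section 11.1) gives, conditionally on the design,

$$|P(N^0(Z)\le t)-(2\Phi(t)-1)^J|\le C\sum_{j<k}|r_{jk}|\exp\{-t^2/(1+|r_{jk}|)\}.$$

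Fix $b$ with $\max(1+\bar r,1.7)<b<2$, and let $t^2\ge b\log J$. At most $CJ$ pairs have $|r_{jk}|>0.1$, and they contribute at most $CJ^{1-b/(1+\bar r)}$. The other pairs contribute at most $CJ^{3/2-b/1.1}$. Both bounds tend to zero. At $t^2=b\log J$ we have $(2\Phi(t)-1)^J\to0$, so by monotonicity the approximation is uniform in $t\ge0$. Thus

$$2J[1-\Phi(t^0)]\to_p-\log(1-\alpha),\qquad(t^0)^2/(2\log J)\to_p1. \tag{A.13}$$

The same comparison applies to the variables $u_x'Z$ with no condition on $\kappa_n$. Together with Gaussian concentration, it gives $z_n^2/(2\log J)\to1$.

*Step 2: inflation of the variance estimate.* Let $g^0:=\Gamma^{-1/2}\psi'BZ$. Then $\int(\hat g_n-g^0)^2=o_p(\|B\|^2J)=o_p(\kappa_n^2)$.

For each $w$, $\int g^0(x)^2f_{XW}(x,w)\,dx$ is a quadratic form in $Z$. Its mean is $\kappa_n^2$, and its matrix has norm at most $C\kappa_n^2/J$. Its fourth central moment is therefore at most $C\kappa_n^8/J^2$. It depends on $w$ only through the cell containing $w$. A union bound over the $J$ cells gives $v_\pm=\kappa_n^2(1+o_p(1))$.

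*Step 3: the limit.* Both thresholds in (A.12) have the form

$$t=t^0\{1+(\tfrac12+o_p(1))\kappa_n^2+O(\epsilon_n)\}.$$

With probability tending to one, they lie between two thresholds of this form in which the remainders are deterministic. We have $\kappa_n^2\log J\to w^2/2$ and $\epsilon_n\log J\to0$. For either bounding threshold, Mills' ratio and (A.13) give

$$2J[1-\Phi(t)]\to_p-e^{-w^2/2}\log(1-\alpha).$$

The uniform approximation in Step 1 now yields the stated limit. □

*Proof of Corollary 5.1.* Sufficiency is Corollary 4.1. For necessity, suppose $w_n\not\to0$, and pass to a subsequence along which $w_n\to w\in(0,\infty]$ and $\kappa_n$ has a limit in $[0,\infty]$. If that limit is positive, Theorem 5.1 applies. If it is zero, then $z_n\to\infty$. Among the listed designs this happens only in Example M, and Theorem 5.2 applies. In both cases the coverage along the subsequence stays above $1-\alpha$ by a positive amount. □

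## References

Anderson, T. W. (1955): The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proceedings of the American Mathematical Society*, 6, 170–176.

Babii, A. (2020): Honest confidence sets in nonparametric IV regression and other ill-posed models, *Econometric Theory*, 36, 658–706.

Belloni, A. and R. I. Oliveira (2018): A high dimensional central limit theorem for martingales, with applications to context tree models, arXiv:1809.02741.

Blundell, R., X. Chen, and D. Kristensen (2007): Semi-nonparametric IV estimation of shape-invariant Engel curves, *Econometrica*, 75, 1613–1669.

Borell, C. (1975): The Brunn–Minkowski inequality in Gauss space, *Inventiones Mathematicae*, 30, 207–216.

Chen, X. and T. M. Christensen (2018): Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression, *Quantitative Economics*, 9, 39–84.

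Chen, X., T. Christensen, and S. Kankanala (2025): Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities, *Review of Economic Studies*, 92, 162–196.

Chen, X. and D. Pouzo (2015): Sieve Wald and QLR inferences on semi/nonparametric conditional moment models, *Econometrica*, 83, 1013–1079.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013): Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, *Annals of Statistics*, 41, 2786–2819.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014): Anti-concentration and honest, adaptive confidence bands, *Annals of Statistics*, 42, 1787–1818.

Darolles, S., Y. Fan, J.-P. Florens, and E. Renault (2011): Nonparametric instrumental regression, *Econometrica*, 79, 1541–1565.

Edelman, A. and E. Kostlan (1995): How many zeros of a random polynomial are real? *Bulletin of the American Mathematical Society*, 32, 1–37.

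Hall, P. and J. L. Horowitz (2005): Nonparametric methods for inference in the presence of instrumental variables, *Annals of Statistics*, 33, 2904–2929.

Han, S., S. Lane, and S. Sokullu (2026): Weak identification in nonparametric instrumental variables models, arXiv:2612.39251.

Horowitz, J. L. (2012): Specification testing in nonparametric instrumental variable estimation, *Journal of Econometrics*, 167, 383–396.

Horowitz, J. L. and S. Lee (2012): Uniform confidence bands for functions estimated nonparametrically with instrumental variables, *Journal of Econometrics*, 168, 175–188. Working paper version: cemmap CWP19/10.

Leadbetter, M. R., G. Lindgren, and H. Rootzén (1983): *Extremes and Related Properties of Random Sequences and Processes*, New York: Springer-Verlag.

Lob, M., R. Singh, and S. Vijaykumar (2025): Uniform inference for kernel instrumental variable regression, arXiv:2511.21603.

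Newey, W. K. and J. L. Powell (2003): Instrumental variable estimation of nonparametric models, *Econometrica*, 71, 1565–1578.

Tropp, J. A. (2015): An introduction to matrix concentration inequalities, *Foundations and Trends in Machine Learning*, 8, 1–230.

Young, P. C. (1970): An instrumental variable method for real-time identification of a noisy process, *Automatica*, 6, 271–287.
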